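\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\aset}{\RR^{\operatorname{act}}}
\newcommand{\uset}{\RR^{\operatorname{use}}}
\newcommand{\lmWE}{\lambda^{\operatorname{WE}}}
\DeclareMathOperator{\SOL}{SOL}
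\DeclareMathOperator{\supp}{supp}

\title{Directions of increase and Braess's paradox: short proofs\\
for affine routing games with one origin-destination pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns non-atomic routing games with one origin-destination
pair and affine, non-decreasing edge costs. For these games, Verbree and
Cherukuri proved that the directions in which a Wardrop equilibrium can
move under growing demand are exactly the solutions of one variational
inequality, even when equilibria are not unique. We prove their theorem
directly from the definitions. Both inclusions follow from a single
algebraic identity, with no use of breakpoints, of continuity of the
equilibrium set, or of solvability of the variational inequality for the
directions. In a second part we give a short proof of their necessary and
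sufficient condition for Braess's paradox under removal of paths.
\end{abstract}

\section{Introduction}
When more traffic enters a network, selfish drivers redistribute
themselves. Some paths gain flow, others lose it, and paths that were empty
may come into use. Describing this movement takes some care, because a
given demand can have many Wardrop equilibria (WE), and a movement that is
possible from one of them can be impossible from another.

Verbree and Cherukuri~\cite{VC} found such a description for games with one
origin-destination pair and affine, non-decreasing costs. Their main
result, \cite[Proposition~4.10]{VC}, identifies the set of all
\emph{directions of increase} with the solution set of a variational
inequality (VI). They go on to use it to characterize Braess's paradox
(BP), in which closing paths lowers the equilibrium cost. Our purpose is to
give short, self-contained proofs of both characterizations.

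\subsection*{Literature review}
The equilibrium concept is due to Wardrop~\cite{W} and the paradox to
Braess~\cite{B}. The formulations of WE as a convex program and as a VI go
back to~\cite{BMW} and~\cite{S}, respectively. Directional derivatives of
equilibrium edge flows and costs are studied in~\cite{P,JP}. For affine
costs, \cite{CDS} shows that the equilibrium cost is piecewise affine in
the demand, with finitely many breakpoints. For piecewise linear costs,
\cite[Theorem~31]{KW} obtains from a quadratic program a direction along
which an equilibrium edge flow can be continued.

The only proof of \cite[Proposition~4.10]{VC} that we know of is the
original one. It shows directly that solutions of the VI are directions of
increase, and spends most of its effort on the converse. That part starts
from the breakpoint structure of~\cite{CDS} and a continuity theorem of
Robinson~\cite{Rob}. It then follows the used paths, the cheapest paths and
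the costs through each interval between breakpoints
\cite[Corollaries~3.6 and~4.4, Lemmas~4.3 and~4.11, Proposition~4.6]{VC}.
Finally, it compares the given direction with a solution of the VI, whose
existence and properties are established separately
\cite[Proposition~4.12]{VC}.

Our proof owes three ideas to earlier work. Starting from an equilibrium of
maximal support is taken from~\cite{VC}. Replacing a polyhedral VI, near
one given solution, by a VI over a cone of directions is the principle of
Robinson's reduction lemma; see \cite[Section~2E]{DR}. That the sensitivity
of edge flows does not depend on the choice of equilibrium path flow was
shown by Patriksson and Rockafellar~\cite{PR}. None of these results is
invoked below. The identity in Lemma~\ref{lem:identity} performs the
reduction and the change of equilibrium in one step.

\subsection*{Statement of contributions}
The results below are stated or implicit in~\cite{VC}, and we prove them in
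the same generality. The contribution lies in the proofs.
\begin{enumerate}
\item Theorem~\ref{thm:main} is \cite[Proposition~4.10]{VC}. It covers
every demand $D\ge0$, including breakpoints, and allows constant edge costs
and non-unique equilibria. Its proof needs only the textbook facts of
Section~\ref{sec:prelim}, which we also prove, and one identity.
\item Theorem~\ref{thm:BP} contains the criterion for BP of
\cite[Proposition~5.15]{VC}. The original proof analyzes the slope of the
equilibrium cost at breakpoints and removes paths repeatedly. Ours names
the required set of paths directly. The sufficient condition of
\cite[Proposition~5.14]{VC} follows as Corollary~\ref{cor:BP}.
\end{enumerate}

\subsection*{Notation}
We mostly keep the notation of~\cite{VC}. For $z\in\real^n$ we write
$\supp z:=\{p\mid z_p\ne0\}$, and for $T\in\real$ we write
$\HH_T:=\{z\in\real^n\mid\sum_p z_p=T\}$. Row $p$ of a matrix $A$ is $A_p$.
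The phrase ``for small $\epsilon$'' means for all $\epsilon$ in some
interval $(0,\bar\epsilon]$, where $\bar\epsilon>0$ may depend on the
vectors already fixed.

\section{Model and problem statement}\label{sec:model}
Fix a finite directed graph with an origin and a destination. Let $\PP$ be
the set of simple paths from the former to the latter, and assume
$n:=|\PP|\ge1$. The feasible flows at demand $D\ge0$ form the simplex
\[
\FF_D:=\{f\in\HH_D\mid f\ge0\}.
\]
An edge $e$ carries the load $f_e:=\sum_{p\ni e}f_p$ and costs
$\alpha_ef_e+\beta_e$, where $\alpha_e,\beta_e\ge0$. Costs add along paths,
so the vector of path costs is
\[
C(f)=Af+\beta,\qquad
A_{pr}:=\sum_{e\in p\cap r}\alpha_e,\qquad
\beta_p:=\sum_{e\in p}\beta_e .
\]
We use this formula for all $f\in\real^n$. The matrix $A$ is symmetric, and
it is positive semi-definite because $f^\top Af=\sum_e\alpha_ef_e^2$. No
other property of $A$ or $\beta$ enters the proofs. We call a path $p$
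\emph{cheapest under} $f$ if $C_p(f)=\min_{r\in\PP}C_r(f)$.

\begin{definition}[Wardrop equilibria, active and used paths]
A flow $f\in\FF_D$ is a \emph{WE} if every path in $\supp f$ is cheapest
under $f$. The set of these flows is $\WW_D$. The \emph{active set}
$\aset_D$ consists of the paths that are cheapest under every $f\in\WW_D$,
and the \emph{used set} is $\uset_D:=\bigcup_{f\in\WW_D}\supp f$.
\end{definition}

\begin{definition}[Directions of increase]
The set of \emph{directions of increase} at demand $D$ is
\[
\Gamma_D:=\{g\in\HH_1\mid\text{there is }f\in\WW_D\text{ with }
f+\epsilon g\in\WW_{D+\epsilon}\text{ for small }\epsilon\}.
\]
\end{definition}

The problem is to describe $\Gamma_D$ in terms of $A$, $\aset_D$ and
$\uset_D$. Section~\ref{sec:directions} does this, and
Section~\ref{sec:BP} turns to BP.

\section{Preliminaries}\label{sec:prelim}
This section collects classical facts about a single, fixed demand.

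\begin{definition}[Solutions of a VI]
For $\XX\subseteq\real^n$ and $G:\real^n\to\real^n$, let
\[
\SOL(\XX,G):=\{x\in\XX\mid G(x)^\top(y-x)\ge0\text{ for all }y\in\XX\}.
\]
For $G(x)=Ax$ we write $\SOL(\XX,A)$.
\end{definition}

For fixed $x$, the linear function $y\mapsto C(x)^\top y$ is minimized over
$\FF_D$ by exactly those flows that use only paths cheapest under $x$.
Hence, as in~\cite{S}, for $x\in\FF_D$ we have
\begin{equation}\label{eq:WE}
x\in\WW_D
\iff C(x)^\top x\le D\min_{p\in\PP}C_p(x)
\iff x\in\SOL(\FF_D,C).
\end{equation}
The function $\frac12f^\top Af+\beta^\top f$ has gradient $C$, so its
minimizers over the compact convex set $\FF_D$ solve this VI~\cite{BMW}.
Thus $\WW_D\ne\emptyset$.

\begin{lemma}[Common costs and a WE of maximal support]\label{lem:basic}
Let $D\ge0$. The vector $Af$ is the same for all $f\in\WW_D$. Moreover,
$\uset_D\subseteq\aset_D$, and some $f^*\in\WW_D$ satisfies
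$\supp f^*=\uset_D$.
\end{lemma}
\begin{proof}
Let $f,f'\in\WW_D$. Adding $C(f)^\top(f'-f)\ge0$ and
$C(f')^\top(f-f')\ge0$ gives $(f-f')^\top A(f-f')\le0$. Since $A$ is
symmetric and positive semi-definite, $Af=Af'$. All WE therefore have the
same set of cheapest paths, namely $\aset_D$, and so
$\uset_D\subseteq\aset_D$. For each $p\in\uset_D$ choose a WE that uses
$p$, and let $f^*$ be the average of these flows (if $D=0$, let $f^*=0$).
It is feasible, has the same cost vector as every WE, and has support
$\uset_D$. Hence it is a WE.
\end{proof}

In particular, the \emph{WE-cost} $\lmWE(D):=\min_pC_p(f)$ does not depend
on the choice of $f\in\WW_D$.

\section{Evolution of WE: one identity for both inclusions}
\label{sec:directions}
Throughout this section we fix $D\ge0$ and a flow $f^*$ as in
Lemma~\ref{lem:basic}.

\begin{definition}[Directions of feasibility]
The set of \emph{directions of feasibility} at demand $D$ is
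\[
\MM_D:=\{g\in\HH_1\mid g_p\ge0\text{ for }p\in\aset_D\setminus\uset_D,
\ \ g_p=0\text{ for }p\notin\aset_D\}.
\]
\end{definition}

\begin{theorem}[Characterization of the directions of increase]
\label{thm:main}
For every game as in Section~\ref{sec:model} and every $D\ge0$,
\[
\Gamma_D=\SOL(\MM_D,A).
\]
\end{theorem}

The reason is that the inequality defining a WE at demand $D+\epsilon$ is
the inequality defining $\SOL(\MM_D,A)$, multiplied by $\epsilon^2$. The
next lemma makes this precise. Its two flows may start from different
equilibria, which is what takes care of non-uniqueness.

\begin{lemma}[Rescaling identity]\label{lem:identity}
Let $f\in\WW_D$, $g,h\in\MM_D$ and $\epsilon>0$. Then $x:=f+\epsilon g$ and
$y:=f^*+\epsilon h$ satisfy
\begin{equation}\label{eq:identity}
C(x)^\top(y-x)=\epsilon^2(Ag)^\top(h-g).
\end{equation}
\end{lemma}
\begin{proof}
Since $C(x)=C(f)+\epsilon Ag$ and $A$ is symmetric,
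\[
C(x)^\top(y-x)=C(f)^\top(y-x)+\epsilon\,g^\top A(f^*-f)
+\epsilon^2(Ag)^\top(h-g).
\]
The first term is zero because the entries of $y-x$ sum to zero and are
supported in $\aset_D$, where $C(f)$ is constant. The second term is zero
by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $h\in\MM_D$, $f\in\WW_D$ and $g\in\real^n$, the following hold
for small $\epsilon$:
\begin{itemize}
\item[(a)] $f^*+\epsilon h\in\FF_{D+\epsilon}$, because $h$ can be negative
only where $f^*$ is positive;
\item[(b)] every path that is cheapest under $f+\epsilon g$ lies in
$\aset_D$, because strict inequalities between entries of $C(f)$ persist in
$C(f)+\epsilon Ag$.
\end{itemize}

Let $g\in\Gamma_D$, and take $f\in\WW_D$ such that $x:=f+\epsilon g$ is a
WE for small $\epsilon$. For $p\notin\uset_D$ we have
$\epsilon g_p=x_p\ge0$, and by (b) this number is zero if $p\notin\aset_D$.
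Thus $g\in\MM_D$. Given any $h\in\MM_D$, the flow $y:=f^*+\epsilon h$ is
feasible for small $\epsilon$ by (a). The left side of~\eqref{eq:identity}
is then non-negative by~\eqref{eq:WE}, so $(Ag)^\top(h-g)\ge0$. Hence
$g\in\SOL(\MM_D,A)$.

Conversely, let $g\in\SOL(\MM_D,A)$. For small $\epsilon$, the flow
$x:=f^*+\epsilon g$ is feasible by (a). Let $y$ send the whole demand
$D+\epsilon$ along one path that is cheapest under $x$. This path is active
by (b), and $f^*$ vanishes outside $\uset_D$, so $h:=(y-f^*)/\epsilon$ lies
in $\MM_D$. The right side of~\eqref{eq:identity}, applied with $f=f^*$, is
then non-negative, so
\[
C(x)^\top x\le C(x)^\top y=(D+\epsilon)\min_{p\in\PP}C_p(x).
\]
By~\eqref{eq:WE} we have $x\in\WW_{D+\epsilon}$. Hence $g\in\Gamma_D$.
\end{proof}

For $D>0$, the same proof with $\HH_{-1}$ and $D-\epsilon$ in place of
$\HH_1$ and $D+\epsilon$ characterizes the directions of decrease, which is
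\cite[Lemma~5.4]{VC}. The following game, from \cite[Example~4.1]{VC},
shows the role of $f^*$.

\begin{example}[The starting equilibrium matters]\label{ex:merged}
Let $D=2$ and
\[
A=\begin{pmatrix}1&0&1&0\\0&1&1&0\\1&1&2&0\\0&0&0&0\end{pmatrix},
\qquad
\beta=\begin{pmatrix}1\\1\\0\\2\end{pmatrix}.
\]
The WE are $(1-s,1-s,s,s)^\top$ with $s\in[0,1]$. All paths are used, so
$\MM_2=\HH_1$, and the VI says that all entries of $Ag$ are equal. The last
entry is zero, so Theorem~\ref{thm:main} gives
\[
\Gamma_2=\{(-t,-t,t,1+t)^\top\mid t\in\real\}.
\]
From the WE with $s=0$ one can follow only the directions with $t\ge0$, and
from the WE with $s=1$ only those with $t\le0$. Any WE with $0<s<1$ can
serve as $f^*$, and from it every direction can be followed.
\end{example}

\section{Braess's paradox and the cost at high demand}\label{sec:BP}
For a non-empty set $\QQ\subseteq\PP$, the \emph{modified game} on $\QQ$
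allows flow only on paths in $\QQ$ and compares costs only among those
paths. Its matrix is a principal submatrix of $A$, hence symmetric and
positive semi-definite, so the preceding sections apply to it. We denote
its equilibria, WE-cost and directions of increase by $\WW^\QQ_D$,
$\lambda_\QQ(D)$ and $\Gamma^\QQ_D$, and extend vectors by zero outside
$\QQ$. Put
\[
\lambda^*(D):=\min_{\emptyset\ne\QQ\subseteq\PP}\lambda_\QQ(D).
\]
Following~\cite{VC}, we say that the game is \emph{subject to BP} at demand
$D$ if $\lambda^*(D)<\lmWE(D)$.

Let $u_\QQ$ be the affine function that agrees with $\lambda_\QQ$ at all
sufficiently large demands. Lemma~\ref{lem:ray} below shows that it exists.
In~\cite{VC} it is the affine extension of the final piece of the WE-cost,
written $u_{\widetilde\PP,\widetilde M}$ with $\widetilde\PP=\QQ$.

\begin{theorem}[Characterization of BP]\label{thm:BP}
For every game as in Section~\ref{sec:model} and every $D\ge0$,
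\begin{equation}\label{eq:envelope}
\lambda^*(D)=\min_{\emptyset\ne\QQ\subseteq\PP}u_\QQ(D),
\end{equation}
and this minimum is attained by a set $\QQ$ with
$\Gamma^\QQ_D\cap\FF_1\ne\emptyset$. Consequently, the game is subject to
BP at $D$ if and only if some non-empty $\QQ\subseteq\PP$ satisfies
$\Gamma^\QQ_D\cap\FF_1\ne\emptyset$ and $u_\QQ(D)<\lmWE(D)$.
\end{theorem}

The proof needs a formula for $u_\QQ$. This formula, and the device of
computing $g^\top C(x)$ in two ways, appear in
\cite[Proposition~4.15 and Lemma~4.17]{VC}. We derive it without
breakpoints.

\begin{lemma}[WE-cost at high demand]\label{lem:ray}
For every non-empty $\QQ\subseteq\PP$ there are $\mu\in\real$ and
$g\in\FF_1$ with $\supp g\subseteq\QQ$ such that
\begin{enumerate}
\item $A_pg\ge\mu$ for all $p\in\QQ$, with equality for $p\in\supp g$;
\item $\lambda_\QQ(T)=\mu T+\beta^\top g$ for all sufficiently large $T$.
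\end{enumerate}
\end{lemma}
\begin{proof}
The unbounded set $\bigcup_{T\ge0}\WW^\QQ_T$ is the union, over non-empty
$\SSS\subseteq\QQ$, of the finitely many polyhedra
\[
\XX_\SSS:=\{x\ge0\mid\supp x\subseteq\SSS,\ \
C_p(x)\le C_r(x)\text{ for all }p\in\SSS,\ r\in\QQ\}.
\]
So some $\XX_\SSS$ is unbounded. Like every unbounded closed convex subset
of $\real^n$ \cite[Theorem~8.4]{Roc}, it contains a half-line
$\{x^0+tg\mid t\ge0\}$ with $g\ne0$. Letting $t\to\infty$ in the
constraints gives $g\ge0$, $\supp g\subseteq\SSS$, and $A_pg\le A_rg$ for
$p\in\SSS$ and $r\in\QQ$. Scale $g$ to lie in $\FF_1$ and put
$\mu:=\min_{r\in\QQ}A_rg$. Then $A_pg=\mu$ for all $p\in\SSS$, which proves
the first claim. For large $T$ the half-line contains a flow $x$ of demand
$T$. Every path in $\SSS$ costs $\lambda_\QQ(T)$ under $x$, so
\[
\lambda_\QQ(T)=g^\top C(x)=x^\top Ag+\beta^\top g=\mu T+\beta^\top g.
\qedhere
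\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BP}]
For $\QQ$, $g$ and $\mu$ as in Lemma~\ref{lem:ray} we have
$u_\QQ(D)=\mu D+\beta^\top g$. By symmetry of $A$, every $f\in\FF_D$ with
$\supp f\subseteq\QQ$ therefore satisfies
\begin{equation}\label{eq:average}
g^\top C(f)=u_\QQ(D)+\sum_{p\in\QQ}f_p\,(A_pg-\mu),
\end{equation}
and each term of the sum is non-negative.

First let $\QQ$ be arbitrary, and let $f$ be a WE at demand $D$ of the
modified game on $\RR:=\supp g$. The sum in~\eqref{eq:average} vanishes,
and the left side is a weighted average of costs of paths in $\RR$. Hence
\begin{equation}\label{eq:lower}
u_\QQ(D)=g^\top C(f)\ge\lambda_\RR(D)\ge\lambda^*(D).
\end{equation}

Next choose $\QQ'$ with $\lambda_{\QQ'}(D)=\lambda^*(D)$, choose
$f\in\WW_D^{\QQ'}$, and let
$\QQ:=\{p\in\QQ'\mid C_p(f)=\lambda^*(D)\}$. This set is non-empty and
contains $\supp f$. With $g$ and $\mu$ taken for this $\QQ$, the left side
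of~\eqref{eq:average} equals $\lambda^*(D)$. In view of~\eqref{eq:lower},
this forces $u_\QQ(D)=\lambda^*(D)$, which proves~\eqref{eq:envelope}, and
it forces $A_pg=\mu$ for all $p\in\supp f$. Thus, for $t\ge0$ and
$p\in\QQ$,
\[
C_p(f+tg)=\lambda^*(D)+tA_pg\ge\lambda^*(D)+t\mu,
\]
with equality on $\supp f\cup\supp g$. So $f+tg\in\WW^\QQ_{D+t}$ for all
$t\ge0$, and $g\in\Gamma_D^\QQ\cap\FF_1$. The last assertion of the theorem
now follows from the definition of BP.
\end{proof}

\begin{corollary}[Unavoidable loss of flow implies BP]\label{cor:BP}
If $\Gamma_D\cap\FF_1=\emptyset$, then the game is subject to BP at $D$.
\end{corollary}
\begin{proof}
Suppose it is not. Then we may take $\QQ'=\PP$ in the preceding proof, so
that $\QQ=\aset_D$ and $f+tg\in\WW^\QQ_{D+t}$ for all $t\ge0$. For small
$t$, the cheapest paths of $\PP$ under $f+tg$ lie in $\QQ$, by (b) in the
proof of Theorem~\ref{thm:main}. For these $t$ we get $f+tg\in\WW_{D+t}$,
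so $g\in\Gamma_D\cap\FF_1$.
\end{proof}

\begin{example}[The Wheatstone network]
Deleting the fourth path in Example~\ref{ex:merged} leaves the classical
Wheatstone game. Its WE-cost is $2D$ on $[0,1]$, is $2$ on $[1,2]$, and is
$1+D/2$ on $[2,\infty)$. We have $u_\QQ(D)=2D$ for $\QQ=\{p_3\}$,
$u_\QQ(D)=1+D/2$ when $\QQ\supseteq\{p_1,p_2\}$, and $u_\QQ(D)=1+D$ for the
other four sets. By~\eqref{eq:envelope},
$\lambda^*(D)=\min\{2D,\,1+D/2\}$. So BP occurs exactly for $2/3<D<2$, in
agreement with \cite[Example~5.1]{VC}.
\end{example}

\section{Conclusion}
For routing games with one origin-destination pair and affine,
non-decreasing costs, the characterization of the directions of increase
in~\cite{VC} follows from reading the identity~\eqref{eq:identity} in both
directions. The criterion for Braess's paradox under removal of paths
follows in a similar way from two uses of~\eqref{eq:average}. Neither
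argument tracks the equilibria from one breakpoint to the next, and both
use only that the path costs are affine with a symmetric, positive
semi-definite matrix.

\end{document}
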